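# A finite-sample convergence theorem for the merged genetic algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Park proved that the merged genetic algorithm converges exponentially fast on monotonic functions when each generation has infinitely many samples. We prove exponential convergence with finitely many samples, at an explicit rate that approaches the optimal one. The required sample size is governed by the smallest relative gain from correcting a coordinate and by the ratio of the optimum to the initial mean fitness. The first dependence is optimal up to a constant, and the second up to logarithmic factors in the exponent of the failure probability. In particular, for monotonic functions from $\{0,1\}^n$ to $\{0,\dots,M\}$ with $M\ge 2n$, convergence with probability $1-\delta$ takes $\Theta(M\log(n/\delta))$ samples per generation in the worst case.

## 1 Introduction

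This paper determines how many samples the merged genetic algorithm (m-GA) needs in order to optimize a monotonic function. Extending work of Rabinovich and Wigderson [13] on MAX-SUM, Park [12, Theorem 2] showed that the ideal, infinite-sample m-GA approaches the solution distribution $p^*$ geometrically after a transient. He left the sample-bounded algorithm as the first of his open problems.

Suppose there are $n$ coordinates with $m$ letters each, and that correcting a coordinate multiplies the fitness by at least $1+s$. Let the optimum be $\rho$ times the mean fitness of a random string. We show that, from the uniform start, a sample size $N$ of order
$$m\left(\frac1s+\rho n\ln m\right)\ln\frac{2n}{\delta}$$
suffices. With probability $1-\delta$, the distance to $p^*$ then decays at rate $e^{O(m/N)}/(1+s)$, and it is exactly zero after $O(s^{-1}\ln(N/\delta))$ generations. Theorem 1 gives the statement for every fully supported start. Theorems 2 and 3 show that both terms in the sample size are needed.

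Three effects separate the actual algorithm from the ideal one.

1. *Sampling alone.* An optimal letter that is absent from one sample never returns. Protection against this loss costs the term $1/s$.

2. *Unequal weights.* A few very fit samples can dominate an update and multiply its variance by about $\rho$. Paying for this in every generation would cost $\rho/s$. An entropy inequality charges the excess variance to the progress made, and the cost drops to $\rho n\ln m$.

3. *Shared weights.* All coordinates are updated with the same weights, so their errors are correlated. Errors that are harmless one coordinate at a time might jointly destroy the mean fitness. We exclude this with a negative-moment inequality, which is the main technical step.

We first review earlier work and describe the algorithm. We then prove convergence, followed by the lower bounds, and end with some open problems.

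## 2 Background

In later terminology, the m-GA is a univariate marginal distribution algorithm (UMDA) with proportional selection [11]. Its ideal update is the Baum–Eagon map [1].

The closest finite-population result is due to Livnat, Papadimitriou, Rubinstein, Valiant and Wan [10]. They do not need monotonicity, but fitness must take just two values, $1$ and $1+\epsilon$, with $\epsilon<1/n$. Selection in their model is computed exactly from a product distribution, and their bound is of order $\epsilon n^8N^4/(1-n\epsilon)$ generations. For monotone two-valued functions and infinite populations, they bound variance by progress using the Poincaré inequality. Our Lemma 1 is an entropy version of that idea.

Population sizes have been predicted from an approximate gambler's ruin model [9]. For the UMDA with rank-based selection there are rigorous bounds on genetic drift [8] and on the running time for particular benchmarks [6, 14]. These include $O(n\log n)$ evaluations for MAX-SUM.

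For unscaled proportional selection, the polynomial running-time bounds we know concern mutation-based algorithms. They give $O(n^3\log^2n)$ expected evaluations for MAX-SUM [7], and $O(n^4W^3\log^2(nW))$ for linear functions with integer weights up to $W$ [5]. With probability $1-1/n$, Corollary 1 gives $O(n^2\log^2n)$ and $O(n^2W^2\log^2(nW))$ for the m-GA, and it does not require linearity.

Besides the Chernoff, Hoeffding and Efron–Stein inequalities, we use the following standard facts (see [4] for the first three).

- *Association.* Two nondecreasing functions of one random variable are nonnegatively correlated.
- *Tensorization.* Under a product measure, $E[f\ln(f/Ef)]\le\sum_iE[f\ln(f/E_if)]$ for $f\ge0$, where $E_i$ averages over coordinate $i$.
- *Superadditivity.* If $r$ is a product measure, then $\sum_i\mathrm{KL}(\nu_i\|r_i)\le\mathrm{KL}(\nu\|r)$ for every $\nu$.
- *Ville's inequality.* A nonnegative supermartingale started at $z$ ever exceeds $B$ with probability at most $z/B$.

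Let $\eta(z)=z\ln z-z+1$. The ratio $\eta(z)/(z-1)^2=\int_0^1\frac{1-u}{1+u(z-1)}\,du$ decreases in $z$. Hence, for an absolute constant $C$,
$$(z-1)^2\le C\frac{B}{\ln B}\,\eta(z)\qquad(0\le z\le B,\ B\ge2).\tag{1}$$

## 3 The merged genetic algorithm

Let $X=\{1,\dots,m\}$ with $m\ge2$, and let $f:X^n\to[0,\infty)$ be nonzero. Write $f_{ic}(x)$ for the value of $f$ after $x_i$ is replaced by $c$.

**Definition 1** *For $0<s\le1$, the function $f$ is $s$-monotonic if it is nondecreasing in each coordinate and $f_{im}(x)\ge(1+s)f(x)$ whenever $x_i<m$.*

Park calls $f$ monotonic if it is strictly increasing in each coordinate under some ordering of that coordinate's letters. After relabeling, every such fitness function is $s$-monotonic for some $s>0$. The optimum is $x^*=(m,\dots,m)$, and $p^*$ is the point mass there.

The state of the m-GA is a product measure $p=p_1\times\dots\times p_n$. We omit Park's termination test. One generation is as follows.

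> **m-GA:**
>
> draw $Y^1,\dots,Y^N$ independently from $p$;
>
> $w_k:=f(Y^k)/\sum_lf(Y^l)$, for all $k$;
>
> $p'_{ic}:=\sum_kw_k\mathbf 1[Y^k_i=c]$, for all $i,c$.

If all sampled values vanish, put $w_k=0$ and $p'=p$. For a state $p$, define
$$F=E_pf,\qquad F_{ic}=E_pf_{ic},\qquad v=\mathrm{Var}_pf/F^2,\qquad y_i=p_{im},\qquad q_i=1-y_i.$$
In the sup-norm on marginals, $\|p-p^*\|=\max_iq_i$. The ideal equation of motion is $p'_{ic}=p_{ic}F_{ic}/F$. It sends $y_i$ to $h_i=y_iF_{im}/F$, and we call $d_i=\ln(h_i/y_i)$ the progress at coordinate $i$.

**Proposition 1** *Let $f$ be $s$-monotonic and let all $y_i>0$. Then*
$$\frac{1-h_i}{h_i}\le\frac1{1+s}\,\frac{q_i}{y_i},\qquad d_i\ge\frac{sq_i}2.$$
*The first bound is an equality for $f(x)=(1+s)^{\#\{i:x_i=m\}}$.*

**Proof** For $c<m$ we have $F_{ic}\le F_{im}/(1+s)$, with equality in the example. This gives the first bound. It also gives $F\le F_{im}(1-sq_i/(1+s))$, which implies the second. □

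In particular $1-h_i\le q_i/(1+sy_i)$, so Park's contraction holds without a transient. The example shows that $1/(1+s)$ is the best asymptotic rate for this class.

## 4 Analysis of convergence

Fix an $s$-monotonic $f$, a fully supported $p(0)$, and $0<\delta<1$. Put
$$a=\min\{1/m,\,y_1(0),\dots,y_n(0)\},\qquad \rho=\frac{f(x^*)}{E_{p(0)}f},$$
$$H=n\ln\frac1a,\qquad\theta=20\ln\frac{8n}\delta.$$
Scale $f$ so that $f(x^*)=1$. Note that $1\le\rho\le e^H$ and $H\ge n\ln2$. Throughout this section we assume
$$N\ge K\,\frac\theta a\left(\frac1s+\rho H\right).\tag{2}$$
The letter $C$ denotes positive absolute constants that may change from line to line and do not depend on $K$. The absolute constant $K$ is chosen last and is sufficiently large.

Call a state *safe* if $F\ge1/(2\rho)$ and all $y_i\ge a/2$. Lemmas 1–6 concern one generation started from a safe state $p$. The first says that large variance forces progress.

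**Lemma 1** $\displaystyle v\le C\frac{\rho}{\ln(2\rho)}\sum_id_i$.

**Proof** Tensorization, the bound $f\le f_{im}$, and Jensen's inequality give
$$F\,E\eta(f/F)\le\sum_iE\Big[f\ln\frac{f_{im}}{E_if}\Big]=\sum_iE\Big[E_if\,\ln\frac{f_{im}}{E_if}\Big]\le F\sum_i\ln\frac{F_{im}}F=F\sum_id_i.$$
Since $f/F\le2\rho$, the claim follows from (1). □

Next we isolate one sample, $Y=Y^1$. Let $S=\sum_{k\ge2}f(Y^k)$, and let $\hat p$ be the update computed from $Y^2,\dots,Y^N$ alone. Fix $\tau\in[0,1]$. For $x\in X^n$ and $0\le w\le\bar w:=1/(S+1)$, define a product measure by
$$r(x,w)_j=(1-\tau)p_j+\tau\big((1-w)\hat p_j+w\,\mathbf e_{x_j}\big),$$
where $\mathbf e_c$ is the point mass at $c$. The measure $r^0=r(x,0)$ does not depend on $x$.

Let $p^\tau$ be the product measure with marginals $(1-\tau)p_j+\tau p'_j$. When $S>0$, it equals $r(Y,w)$ at $w=f(Y)/(S+f(Y))$.

**Lemma 2** *There is an event $\mathcal G$, determined by $Y^2,\dots,Y^N$, with $P(\mathcal G^c)\le N^{-4}e^{-4\theta H}$, on which*
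$$NF/2\le S\le2NF-1,\qquad\sum_{k\ge2}f(Y^k)\mathbf 1[Y^k_i=m]\ge NFh_i/2\quad\text{for all }i.$$
*On $\mathcal G$, every $r=r(x,w)$ also satisfies:*

*(i) $E_{p_i}\psi\le4E_{r_i}\psi$ for all nondecreasing $\psi:X\to[0,\infty)$;*

*(ii) $\sum_iE_{p_i}\psi_i\le16\sum_iE_{r_i}\psi_i+8\ln(4\rho)$ for all nonincreasing $\psi_i:X\to[0,1]$;*

*(iii) $r_{im}\le(1-\tau)y_i+4\tau h_i$.*

**Proof** We use two families of indicator functions $\chi$. The first consists of the functions $\mathbf 1[x_i\ge c]$, which include the constant $1$. For these, association gives $E[f\chi]\ge F\,E\chi\ge aF/2$.

For the second, take $c_1,\dots,c_n\in\{0,\dots,m\}$, and put $L(x)=\#\{i:x_i\le c_i\}$ and $\mu=EL$. If $\mu\ge8\ln(4\rho)$, include $\chi=\mathbf 1[L\ge\mu/2]$. Here $P(\chi=0)\le e^{-\mu/8}\le F/2$, so $E[f\chi]\ge F/2$.

There are at most $nm+(m+1)^n\le e^{3H}$ indicators. Let $\mathcal G$ be the event that all of them satisfy
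$$\tfrac12NE[f\chi]\le\sum_{k\ge2}(f\chi)(Y^k)\le2NE[f\chi]-1.$$
Put $\Lambda=aN/\rho$, so that $NE[f\chi]\ge\Lambda/4$. Chernoff's bounds give $P(\mathcal G^c)\le2e^{3H-\Lambda/C}$. This is at most $N^{-4}e^{-4\theta H}$, because $N\le\Lambda e^{2H}$ and $\Lambda\ge K\theta H$.

The first family gives the displayed assertions of the lemma. Properties (i)–(iii) are affine in $\tau$ and hold at $\tau=0$, so let $\tau=1$. Then $r$ is the update obtained by giving the first sample the value $x$ and some fitness in $[0,1]$. On $\mathcal G$, the total weight of the samples with $\chi=1$ lies between $E[f\chi]/(4F)$ and $4E[f\chi]/F$.

For the first family, this proves (iii), and (i) for indicators. For the second, it shows that the weighted mean of $L$ is at least $\mu/16$. This proves (ii) for indicators, the case $\mu<8\ln(4\rho)$ being trivial. Integrating over level sets gives (i) and (ii) in general. □

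For a coordinatewise nondecreasing $g:X^n\to[e^{-H},2]$, write $G(r)=E_rg$ and $G_{ic}(r)=E_rg_{ic}$. Note that $G_{ic}(r)$ is nondecreasing in $c$ and does not depend on $r_i$.

On $\mathcal G$, property (i) gives $r_{im}\ge a/8$, and therefore $0\le G_{ic}(r)\le8G(r)/a$. Differentiating in $w$ yields
$$|\ln G(r(x,w))-\ln G(r(x,w'))|\le8n|w-w'|/a.\tag{3}$$
Also $\bar w\le4\rho/N$, so (2) gives
$$\theta n\bar w/a\le C/K.\tag{4}$$
By (3) and (4), $G(r(x,w))^u$ is within a factor $2$ of $G(r^0)^u$ whenever $|u|\le\theta+2$. We refer to this as *stability*. Finally, the definition of $r$ gives the pointwise bound
$$r(x,w')_j\ge\frac{1-w'}{1-w}\,r(x,w)_j\qquad(w\le w').\tag{5}$$

**Lemma 3** *Let $g=f+1/\rho$. On $\mathcal G$, every $r=r(x,w)$ satisfies*
$$\sum_i\mathrm{Var}_{c\sim p_i}G_{ic}(r)\le C\,\frac{\ln(2\rho)}a\,G(r)^2.$$

**Proof** The measure $\nu=gr/G(r)$ has density at most $2\rho$ with respect to $r$. Its $i$th marginal has density $\phi_i(c)=G_{ic}(r)/G(r)\le8/a$. Superadditivity gives $\sum_iE_{r_i}\eta(\phi_i)\le\ln(2\rho)$. Now
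$$\mathrm{Var}_{p_i}\phi_i\le E_{p_i}(\phi_i-1)_+^2+E_{p_i}(1-\phi_i)_+^2.$$
Sum over $i$. Bound the first terms by Lemma 2(i) and (1) with $B=8/a$. Bound the second terms by Lemma 2(ii) and (1) with $B=2$. □

The next lemma handles the correlations between coordinates. As in the Margulis–Russo formula, we pair two values of a single coordinate. Raising a letter of $Y$ increases the weight of $Y$, and this gain outweighs the disturbance at all other coordinates together.

**Lemma 4** *Let $g:X^n\to[e^{-H},2]$ be nondecreasing. Put $\Phi(\tau)=E\,G(p^\tau)^{-\theta}$ and $D_{ic}=\big(G_{ic}(p^\tau)-G_{iY_i}(p^\tau)\big)/G(p^\tau)$. Then*
$$\Phi'(\tau)\le\frac{\Phi(\tau)}{N^2}+\theta\,E\Bigg[\mathbf 1_{\mathcal G}\,G(p^\tau)^{-\theta}\sum_i\sum_{c>Y_i}p_{ic}\bigg(\frac{8\theta f(Y)^2}{NF^2}D_{ic}^2-\frac{f_{ic}(Y)-f(Y)}{16F}D_{ic}\bigg)\Bigg].$$

**Proof** We have $p'_i-p_i=\sum_kw_k(\mathbf e_{Y^k_i}-p_i)$. By symmetry among the samples,
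$$\Phi'(\tau)=-\theta N\sum_iE\Big[w_1G(p^\tau)^{-\theta-1}\sum_cp_{ic}\big(G_{iY_i}(p^\tau)-G_{ic}(p^\tau)\big)\Big].\tag{6}$$
The contribution of $\mathcal G^c$ is at most $2\theta nNe^{(\theta+1)H}P(\mathcal G^c)\le N^{-2}2^{-\theta}\le N^{-2}\Phi(\tau)$.

On $\mathcal G$, fix $i$ and condition on everything except $Y_i$. Let $u_b$ be the weight of $Y$ when $Y_i=b$. Let $A_b(w)$ be the value of $G(r(Y,w))^{-\theta-1}$ when $Y_i=b$. For a pair $b<c$, put $\Delta(w)=(G_{ic}-G_{ib})(r(Y,w))$, which does not depend on $Y_i$. The conditional expectation of the bracket in (6) is
$$\sum_{b<c}p_{ib}p_{ic}\big[u_cA_c(u_c)\Delta(u_c)-u_bA_b(u_b)\Delta(u_b)\big].\tag{7}$$

Fix a pair and let $\varepsilon=u_c-u_b\ge0$. Since $\Delta$ is the mean of a nonnegative function, (5) gives $\Delta(u_c)\ge(1-2n\varepsilon)\Delta(u_b)$. By (3), $A_c(u_c)\ge(1-16\theta n\varepsilon/a)A_c(u_b)$. By (4), $u_c(1-18\theta n\varepsilon/a)\ge u_b+\varepsilon/2$. Hence
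$$u_cA_c(u_c)\Delta(u_c)\ge(u_b+\varepsilon/2)A_c(u_b)\Delta(u_b).$$

Write $G$ and $D$ for the values of $G(p^\tau)$ and $D_{ic}$ when $Y_i=b$. Changing $b$ to $c$ at the fixed weight $u_b$ multiplies $G$ by $1+\tau u_bD$. Thus $A_c(u_b)\ge(1-2\theta u_bD)A_b(u_b)$, and $2\theta u_bD\le1/2$ by (4). Since $A_b(u_b)\Delta(u_b)=G^{-\theta}D$, the bracket in (7) is at least
$$G^{-\theta}\big(\varepsilon D/4-2\theta u_b^2D^2\big).$$
The bounds on $S$ give
$$u_b\le\frac{2f_{ib}(Y)}{NF},\qquad \varepsilon=\frac{S\,(f_{ic}(Y)-f_{ib}(Y))}{(S+f_{ic}(Y))(S+f_{ib}(Y))}\ge\frac{f_{ic}(Y)-f_{ib}(Y)}{4NF}.$$
Substitute these into (7), and read the sum over $b$ as the expectation over $Y_i$. □

We apply Lemma 4 to the mean fitness and to each coordinate. Primes denote values after the generation.

**Lemma 5** *There is an absolute constant $C_1\ge1$ such that, with $\beta=C_1\theta v\ln(2\rho)/(aN)$,*
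$$\ln E\left(\frac{F+1/\rho}{F'+1/\rho}\right)^{\theta}\le\theta\beta+N^{-2},\qquad\ln E\left(\frac{y_i+a}{y_i'+a}\right)^{\theta}\le\theta\Big(\beta-\frac{d_i}{C_1}\Big)+N^{-2}.$$

**Proof** *Case 1: $g=f+1/\rho$.* In Lemma 4, use $f^2\le2Ff+(f-F)_+^2$. When $Y_i<m$, Lemma 2(i) gives
$$\sum_{c>Y_i}p_{ic}D_{ic}^2\le D_{im}\sum_cp_{ic}\frac{G_{ic}(p^\tau)}{G(p^\tau)}\le4D_{im}.$$
So the part $2Ff$ contributes at most $64\theta f(Y)D_{im}/(NF)$ to the sum at coordinate $i$. The negative term with $c=m$ has magnitude at least $asf(Y)D_{im}/(32F)$, and by (2) it cancels this contribution. Discard the other negative terms.

For the part $(f-F)_+^2$, let $r^+=r(Y,\bar w)$. By (4) and (5), each difference $G_{ic}-G_{ib}$ with $b<c$ is at most twice as large at $p^\tau$ as at $r^+$. Stability now gives
$$\Phi'-\frac\Phi{N^2}\le\frac{C\theta^2}{NF^2}\sum_iE\Big[\mathbf 1_{\mathcal G}G(r^0)^{-\theta-2}(f(Y)-F)_+^2\sum_{c>Y_i}p_{ic}\big(G_{ic}(r^+)-G_{iY_i}(r^+)\big)^2\Big].$$
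In the $i$th term, condition on everything except $Y_i$. This fixes all the numbers $G_{ic}(r^+)$. The inner sum is nonincreasing in $Y_i$ and has mean $\mathrm{Var}_{c\sim p_i}G_{ic}(r^+)$, while $(f(Y)-F)_+^2$ is nondecreasing. By association, we may replace the inner sum by this variance.

Sum over $i$ by Lemma 3, and use stability to replace $G(r^+)$ by $G(r^0)$. Since $Y$ is independent of $\mathcal G$ and $r^0$, and $E(f-F)_+^2\le vF^2$, a last use of stability gives
$$\Phi'\le\Big(N^{-2}+\frac{C\theta^2v\ln(2\rho)}{aN}\Big)\Phi.$$
Integrating $\Phi'/\Phi$ over $[0,1]$ proves the first bound.

*Case 2: $g=\mathbf 1[x_i=m]+a$.* Only the term $(i,m)$ survives in Lemma 4, and $D_{im}=1/G(p^\tau)$ when $Y_i<m$. Lemma 2 and $a\le2y_i$ show that on $\mathcal G$,
$$y_i/4\le G(p^\tau)\le6\big(y_i+\tau(h_i-y_i)\big).$$
Association gives $E[f(Y)^2\mathbf 1[Y_i<m]]\le q_iF^2(1+v)$, and by definition $y_iE[f_{im}-f]=F(h_i-y_i)$.

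By stability and the bound on $P(\mathcal G^c)$, the quantity $E[\mathbf 1_{\mathcal G}G(r^0)^{-\theta}]$ lies between $\Phi/4$ and $2\Phi$. Treating the positive and negative terms separately, we get
$$\frac{\Phi'}{\Phi}\le N^{-2}+\frac{C\theta^2q_i(1+v)}{aN}-\frac\theta C\cdot\frac{h_i-y_i}{y_i+\tau(h_i-y_i)}.$$
The last fraction integrates to $d_i$. By Proposition 1 and (2), $\theta q_i/(aN)\le2d_i/K$. For large $K$, half of the negative term therefore absorbs $C\theta^2q_i/(aN)$. □

To recover the ideal rate we also need a first-moment estimate. Let $U_i=\sum_kf(Y^k)\mathbf 1[Y^k_i=m]$. Call a generation *exceptional* if $U_i<NFh_i/2$ for some $i$. This can happen only on $\mathcal G^c$.

**Lemma 6**
$$E\Big[\frac{q_i'}{y_i'};\ \text{not exceptional}\Big]\le\frac{q_i}{(1+s)y_i}\exp\Big(\frac{C(1+v+\rho d_i)}{aN}\Big).$$

**Proof** We have $q'_i/y'_i=\sum_kf(Y^k)\mathbf 1[Y^k_i<m]/U_i$. A sample that contributes to the numerator contributes nothing to $U_i$. Put
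$$z=\frac1{NFh_i}\sum_{k\ge2}f(Y^k)\mathbf 1[Y^k_i=m].$$
By symmetry and independence, the expectation in the lemma is at most $\frac{1-h_i}{h_i}E[1/z;\,z\ge1/2]$.

The polynomial $2-z+2(1-z)^2$ is positive everywhere and is at least $1/z$ for $z\ge1/2$. Since $Ez=1-1/N$, it follows that $E[1/z;\,z\ge1/2]\le1+3/N+2\,\mathrm{Var}\,z$. Using $Ef_{im}^2\le Ef^2+2(F_{im}-F)$ and $(h_i-y_i)/h_i\le d_i$,
$$\mathrm{Var}\,z\le\frac{y_iEf_{im}^2}{NF^2h_i^2}\le\frac{2(1+v)+8\rho d_i}{aN}.$$
Proposition 1 finishes the proof. □

These estimates combine into the main result.

**Theorem 1** *There are absolute constants $K_0$ and $C_0$ with the following property. Let $f$ be $s$-monotonic, let $p(0)$ be fully supported, let $0<\delta<1$, and define $a$ and $\rho$ as above. Suppose*
$$N\ge\frac{K_0}a\Big(\frac1s+\rho n\ln\frac1a\Big)\ln\frac{2n}\delta.$$
*Then, with probability at least $1-\delta$,*
$$\|p(t)-p^*\|\le\frac{16n}{a\delta}\left(\frac{e^{C_0/(aN)}}{1+s}\right)^t\le\frac{16n}{a\delta}\,e^{-st/2}\qquad\text{for all }t\ge0,$$
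*and $p(t)=p^*$ for all $t\ge T:=\lceil7s^{-1}\ln(N/\delta)\rceil$.*

**Proof** Taking $K_0=60K$ ensures (2), which implies $T\le N^2$. Let $\sigma$ be the first time the state is unsafe, and put $V_t=\sum_{u<t}\beta(u)$.

Lemma 5 yields $n+1$ nonnegative supermartingales, started at $1$ and stopped at $\sigma$. By Ville's inequality, none of them exceeds $e^{\theta/20}=8n/\delta$, except with probability at most $\delta/4$. On this event, for all $t\le\min(\sigma,T)$ and all $i$,
$$\ln\frac{F(t)+1/\rho}{2/\rho}\ge-V_t-\frac1{10},\qquad\ln\frac{y_i(t)+a}{y_i(0)+a}\ge\frac1{C_1}\sum_{u<t}d_i(u)-V_t-\frac1{10}.\tag{8}$$

We show by induction that $V_t\le1/10$ in this range. A safe state has $v\le2\rho$, so $\beta\le C/K$. Thus $V_{t-1}\le1/10$ implies $V_t\le1/5$. The second logarithm in (8) is at most $\ln(1/a)$. Together with Lemma 1, this gives
$$\sum_{u<t}d_i(u)\le C\ln\frac1a,\qquad V_t\le\frac{C\theta\rho H}{aN}\le\frac CK,\tag{9}$$
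and the induction closes. Since $2e^{-1/5}>3/2$, (8) shows that $p(t)$ is safe for all $t\le\min(\sigma,T)$. Hence $\sigma>T$.

By Lemma 2, an exceptional generation occurs before $\min(\sigma,T)$ with probability at most $\delta/8$. Consider the process
$$\frac{q_i(t)}{y_i(t)}(1+s)^t\exp\Big(-\frac C{aN}\sum_{u<t}\big(1+v(u)+\rho d_i(u)\big)\Big),$$
stopped at $\sigma$ and set to zero after an exceptional generation. By Lemma 6 it is a nonnegative supermartingale, and it starts below $1/a$. Except with probability $\delta/8$, none of these $n$ processes exceeds $8n/(a\delta)$.

By (9), the terms $v+\rho d_i$ contribute at most $C/K\le\ln2$ to the exponent. This proves the first bound of the theorem for $t\le T$. The second follows from $C_0/(aN)\le s/10$ and $\ln(1+s)\ge s\ln2$.

Finally, suppose the bound holds at time $T-1$. The next sample then contains a string other than $x^*$ with conditional probability at most
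$$nN\cdot\frac{16n}{a\delta}\Big(\frac\delta N\Big)^3\le\frac\delta8.$$
Otherwise $p(T)=p^*$, and this state is absorbing. The excluded events have total probability less than $\delta$. □

For integer-valued functions, $\rho$ disappears from the bound.

**Corollary 1** *Let $f:\{0,1\}^n\to\{0,\dots,M\}$ be monotonic, let $p(0)$ be uniform, and let $N\ge CM\ln(2n/\delta)$ for a suitable absolute constant $C$. With probability at least $1-\delta$, the m-GA reaches $p^*$ within $\lceil7M\ln(N/\delta)\rceil$ generations.*

**Proof** Each correction adds at least $1$ to the fitness. So $f$ is $(1/M)$-monotonic, and $f(x)$ is at least the number of correct bits of $x$. The initial mean is therefore at least $n/2$, and $\rho n\le2M$. Apply Theorem 1. □

## 5 Analysis of sample size

We now show that both terms in Theorem 1 are needed. The start is uniform, and (2) is no longer assumed. A run *fails* if $p(t)$ does not converge to $p^*$. The first lemma counts ancestors, as in the sampling duality for Cannings models [3].

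**Lemma 7** *Suppose $0<f\le f_{im}\le(1+s)f$. Condition on all coordinates of the samples except the $i$th. Let $\omega$ be the probability vector proportional to $(f_{im}(Y^k))_k$, and put $z=\sum_k\omega_k\mathbf 1[Y^k_i=m]$. Then $y_i'\ge z$, and for real $\kappa\ge2$,*
$$E(q_i')^\kappa\ge q_i^{\kappa(1+s)(1-\alpha)},\qquad\alpha=\frac1{12}\sum_k\omega_k\min(1,\kappa\omega_k).$$

**Proof** Comparing the true weights with $\omega$ gives $y_i'\ge z$ and $q_i'\ge(1-z)/(1+sz)\ge(1-z)^{1+s}$.

Let $J=\lfloor\kappa\rfloor$, and let $J'$ be the number of distinct values among $J$ independent draws from $\omega$. Then $E(1-z)^J=Eq_i^{J'}\ge q_i^{EJ'}$. By concavity in $j$, and because $J-1\ge\kappa/3$,
$$J-EJ'=\sum_{j=0}^{J-1}\sum_k\omega_k\big(1-(1-\omega_k)^j\big)\ge\frac J2\sum_k\omega_k\big(1-(1-\omega_k)^{J-1}\big)\ge J\alpha.$$
Now apply Jensen's inequality with exponent $\kappa(1+s)/J\ge1$. □

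**Theorem 2** *Let $M\ge\max(2n,24)$ and $f(x)=M-n+\#\{i:x_i=m\}$. This function is $(1/M)$-monotonic and has $\rho\le2$. For any $N$, put $\kappa=2+48N/M$. The m-GA fails with probability at least $e^{-2\kappa/m}$. If $m=2$, it also fails with probability at least $1-9\kappa^24^\kappa/n$.*

**Proof** Lemma 7 applies with $2/M$ in place of $s$. Since $\omega_k\ge1/(2N)$, we have $\alpha\ge2/M$. Thus each $q_i(t)^\kappa$ is a bounded submartingale.

Moreover, $E(y_i')^2\ge Ez^2\ge y_i^2+y_iq_i/N$, so
$$\sum_tE[y_i(t)q_i(t)]\le N.\tag{10}$$
Hence $q_i(t)$ converges almost surely to $0$ or $1$. The limit is $1$ with probability at least $(1-1/m)^\kappa\ge e^{-2\kappa/m}$.

Now let $m=2$ and $Z_t=\sum_iq_i(t)^\kappa$. Flipping bit $i$ of one sample changes $q_i'$ by at most $2/N$, and every other $q_j'$ by at most $2/(NM)$. It therefore changes $Z_{t+1}$ by at most $3\kappa/N$. The Efron–Stein inequality gives
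$$\mathrm{Var}(Z_{t+1}\mid p(t))\le\frac{9\kappa^2}N\sum_iy_i(t)q_i(t).$$
By (10), the martingale part of the submartingale $Z$ has second moment at most $9\kappa^2n$. Convergence to $p^*$ requires its limit to be at most $-Z_0=-n2^{-\kappa}$. Chebyshev's inequality gives the claim. □

For $m=2$ and $\delta\le1/2$, success with probability $1-\delta$ therefore forces $\kappa=\Omega(\ln(n/\delta))$. Once $n/\delta$ exceeds an absolute constant, this means $N=\Omega(M\ln(n/\delta))$, which matches Corollary 1.

For the second term we use the tribes function [2], whose slow evolution was noted in [10]. It keeps the weights very unequal for many generations.

**Theorem 3** *There is an absolute constant $K_1$ with the following property. Let $m$ be even, $R\ge2$, $\ell=\lceil\log_2(nR)\rceil$, $n\ge K_1\ell^3$ and $0<s\le1/n$. There is an $s$-monotonic $f$ with $\rho\le5R$ on which, for every $N\ge Rn\ell$, the m-GA fails with probability at least*
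$$\frac12\exp\Big(-\frac{K_1\ell^2N}{mRn}\Big).$$

**Proof** Among coordinates $2,\dots,n$, choose $b=\lfloor(n-1)/\ell\rfloor$ disjoint blocks of size $\lambda=\lceil\log_2(bR)\rceil\le\ell$. Call a letter *high* if it exceeds $m/2$. Let $A$ be the set of strings in which some block is entirely high, and put
$$f(x)=(1+R\,\mathbf 1_A(x))\,(1+s)^{\#\{i:x_i=m\}}.$$
This function is $s$-monotonic, and $1\le f\le5R$. Let $T=\lfloor\epsilon n/\ell^2\rfloor$. We choose the absolute constant $\epsilon$ small and then $K_1$ large, so that $T/\ell$ is as large as needed.

Let $\omega$ be as in Lemma 7 for $i=1$. Call a generation *noisy* if the samples with $\omega_k\ge R/(C_2N)$ have total $\omega$-weight at least $1/C_2$, where $C_2$ is a sufficiently large absolute constant.

*Step 1: the first $T$ generations are all noisy with probability at least $1/2$. This holds even if the first coordinates of the samples are chosen by an arbitrary rule that sees the past and the other coordinates.*

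For a block coordinate $j$, let $z_j$ be the probability of a high letter. Call the state *balanced* if $|z_j-1/2|\le1/(4\ell)$ for all such $j$. In a balanced state, $1/(CR)\le p(A)\le2/R$. By Chernoff's bounds, between $N/(CR)$ and $4N/R$ samples then lie in $A$, except with probability $2e^{-n/C}$. In that case $\sum_kf_{1m}(Y^k)\le CN$, and the generation is noisy.

It remains to show that balance persists. Fix $j$, and let $f^\circ$ be $f$ with coordinates $1$ and $j$ set to the letter $1$. Let $\zeta$ be the update of $z_j$ computed with weights proportional to $f^\circ$. These weights ignore coordinate $j$ and are at most $5R/N$. Hoeffding's lemma gives $Ee^{u(\zeta-z_j)}\le e^{u^2R/N}$ for all real $u$.

Since $1\le f^\circ\le f\le f_{1m}$,
$$|z_j'-\zeta|\le\xi:=\frac1N\sum_k(f_{1m}-f^\circ)(Y^k).$$
The variable $\xi$ ignores coordinate $1$ and is a sum of independent terms in $[0,5R/N]$. Coordinate $j$ affects membership in $A$ only if the rest of its block is high. So in a balanced state, $E\xi\le C(s+R2^{-\lambda})\le C\ell/n$.

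Stop at time $T$ or at the first unbalanced state. By the exponential bound and Ville's inequality, the partial sums of $\zeta-z_j$ ever exceed $1/(8\ell)$ in absolute value with probability at most
$$2\exp\Big(-\frac N{256\ell^2RT}\Big)\le2e^{-\ell/(256\epsilon)}.$$
For $u=N/(5R)$ we have $Ee^{u\xi}\le e^{2uE\xi}$. Hence the sum of the $\xi$ exceeds $1/(8\ell)$ with probability at most $\exp(-u(1/8-C\epsilon)/\ell)\le e^{-n/C}$. A union bound over coordinates and generations completes Step 1.

*Step 2: noisy generations can destroy the optimal letter at coordinate 1.*

In a noisy generation, $\alpha\ge2\gamma\min(1,\kappa R/N)$ for an absolute constant $\gamma\in(0,1)$. Define
$$k_0=\frac4{\gamma T},\qquad\mu_t=\gamma\min(1,k_t),\qquad k_{t+1}=(1+\mu_t)k_t,\qquad\kappa_t=\frac{Nk_t}R.$$
Then $\kappa_t\ge2$ and $\mu_t\ge s$. While $k_t\le1$, its reciprocal drops by at least $\gamma/2$ per step, so $k_t>1$ by time $\lceil T/2\rceil$. After that it grows by the factor $1+\gamma$ per step. As $T/\ell$ is large, $k_T\ge R$, that is, $\kappa_T\ge N$.

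Let $I_t$ be the conditional mean of $q_1(t+1)^{\kappa_{t+1}}$ given the past and coordinates $2,\dots,n$ of the current samples. Since $(1+\mu_t)^2(1-2\mu_t)\le1$, Lemma 7 gives $I_t\ge q_1(t)^{\kappa_t}$ in a noisy generation.

Define a law $Q$ on the first $T$ generations by tilting the conditional law of the first coordinates with density $q_1(t+1)^{\kappa_{t+1}}/I_t$. Under $Q$, the value $q_1$ stays positive, so $I_t>0$. By Step 1, all $T$ generations are noisy with $Q$-probability at least $1/2$. On that event the likelihood ratio telescopes:
$$\frac{dQ}{dP}\le\frac{q_1(T)^{\kappa_T}}{q_1(0)^{\kappa_0}}.$$
Consequently
$$E\,q_1(T)^N\ge E\,q_1(T)^{\kappa_T}\ge\tfrac12(1-1/m)^{\kappa_0}\ge\tfrac12e^{-2\kappa_0/m}.$$
The left side is the probability that the next sample lacks the letter $m$ at coordinate $1$, in which case the run fails. Since $\kappa_0=O(\ell^2N/(Rn))$, the theorem follows. □

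## 6 Conclusion

Exponential convergence of the m-GA on monotonic functions survives finite sampling, with almost no loss in the rate. From the uniform start, Theorem 1 bounds the failure probability by
$$2n\exp\Big(-\frac N{K_0\,m\,(1/s+\rho n\ln m)}\Big).$$
Over the $s$-monotonic functions, and in the parameter ranges of Section 5, Theorem 2 shows that the term $1/s$ is correct up to a constant. Theorem 3 shows that the term $\rho n\ln m$ is correct up to a factor $O(\log^2(n\rho)\log m)$. For $m=2$, both examples are also monotonic in Park's strict sense.

Three questions remain. The first is to close this logarithmic gap, and to decide whether the second term is needed on binary strings when $\delta$ is constant, a case Theorem 3 does not reach. The second is to find the best constant in Corollary 1. The third is to obtain comparable sample bounds for two-parent $k$-point cross-over, where the state is no longer a product measure.
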